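# The learning rate of the Dynamic Belief Model: A difference of two means and a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dynamic Belief Model (DBM) describes a Bayesian observer who predicts binary outcomes while allowing for sudden changes in their rate. Ryali, Reddy and Yu showed that in volatile environments this observer is close to a leaky integrator with a constant learning rate, and they found the first-order correction to that rate. Here, we give a short proof of their full theorem. We write the learning rate as the difference of two posterior means, and center each at the value it would take just after a change point. Centering removes the persistent prior term exactly, and the correction is then read off as a multiple of the difference of two Beta variances. The proof needs no higher-moment update rule and no division of series. It covers every Beta prior, with errors uniform over time and over observation sequences.

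## Introduction

Human predictions depend strongly on the last few observations, even when these carry no special information. Yu and Cohen [1] accounted for this with DBM, in which the outcome rate persists from one trial to the next with probability $\alpha$ and is otherwise redrawn. They also found that its predictions are close to those of an exponential filter (EXP). Ryali, Reddy and Yu [2, Theorem 1] made the approximation precise by determining the learning rate of DBM to first order in $\alpha$.

Their proof, the only one we know of, treats the learning rate as a quotient of moment expressions. It introduces an update rule for the second moment, which involves the third. It then expands the numerator and denominator separately, inverts one series, and multiplies it by the other. In this work, we replace those calculations by one exact identity whose right-hand side already carries the factor $\alpha$. Beyond Bayes' rule, the only facts we use are the mean and variance of a Beta distribution.

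Section 1 defines the models. Section 2 states and proves the theorem and records its consequences. Section 3 compares the two proofs and discusses related work.

## 1 Learning Models

Observations are binary, $x_t\in\{0,1\}$, and $\bar x\triangleq 1-x$. We fix $a,b>0$ and write $n\triangleq a+b$.

### 1.1 Dynamic Belief Model (DBM)

**Generative model.** The hidden rate $\gamma_1$ is drawn from $p_0=\mathrm{Beta}(a,b)$. On each later trial, the rate is kept with probability $\alpha$ and is otherwise drawn afresh from $p_0$. Given the rate $\gamma$, outcome $y$ has likelihood $\ell_y(\gamma)$, where $\ell_1(\gamma)=\gamma$ and $\ell_0(\gamma)=1-\gamma$.

**Recognition model.** Let $E_t$ denote expectation under $p(\gamma_t\mid x_{1:t-1})$, and $E_0$ expectation under $p_0$. Then $E_1=E_0$. Bayes' rule followed by one transition gives, for every bounded function $f$ of $\gamma$,

$$
E_{t+1}[f]=(1-\alpha)E_0[f]+\alpha\,\frac{E_t[f\,\ell_{x_t}]}{E_t[\ell_{x_t}]}. \tag{1}
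$$

**Prediction.** As in [2], the predictive probability and the learning rate are

$$
P_t\triangleq E_t[\gamma],\qquad G_t\triangleq\frac{E_t[\gamma^2]-P_t^2}{P_t(1-P_t)}.
$$

### 1.2 Exponential Filtering (EXP)

EXP uses the constant learning rate $G\triangleq 1/(n+1)$. Starting from $\hat P_1=P_0=a/n$, it predicts

$$
\hat P_{t+1}=(1-\alpha)P_0+\alpha\big(Gx_t+(1-G)\hat P_t\big). \tag{2}
$$

## 2 Relationship Between the Models

We first express the learning rate through posterior means, and then use this form to prove the theorem.

### 2.1 The Learning Rate as a Difference of Means

Fix $t$, and let $m_y\triangleq E_t[\gamma\ell_y]/E_t[\ell_y]$ be the posterior mean of $\gamma_t$ if $x_t$ turns out to be $y$. Then

$$
m_1-m_0=\frac{E_t[\gamma^2]}{P_t}-\frac{P_t-E_t[\gamma^2]}{1-P_t}=G_t. \tag{3}
$$

Since $P_t=P_tm_1+(1-P_t)m_0=m_0+P_tG_t$, we have $m_y=P_t+G_t(y-P_t)$. Taking $f=\gamma$ in (1) therefore recovers the adaptive delta rule of [2]:

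$$
P_{t+1}=(1-\alpha)P_0+\alpha\big(P_t+G_t(x_t-P_t)\big). \tag{4}
$$

An observer certain that a change had just occurred would have posterior means $(a+1)/(n+1)$ and $a/(n+1)$, which differ by $G$. The theorem measures how much the past alters this gap. Throughout, $O(\alpha^k)$ denotes a quantity of absolute value at most $K\alpha^k$, where $K$ depends only on $a$ and $b$.

**Theorem 1** (Ryali, Reddy and Yu [2]). *For every $\alpha\in[0,1]$, every binary sequence and every $t\ge2$,*

$$
1-G_t=(1-G)+\alpha c_\alpha(-a\bar x_{t-1}+bx_{t-1})+O(\alpha^2), \tag{5}
$$

*where $G=\frac1{a+b+1}$ and $c_\alpha=\frac{a^2-b^2}{ab(a+b+1)^2(a+b+2)}$. Moreover, for every $t\ge1$,*

$$
P_{t+1}=(1-\alpha)P_0+\alpha\big(Gx_t+(1-G)P_t\big)+O(\alpha^2). \tag{6}
$$

*Proof.* Since $P_t$ and $G_t=m_1-m_0$ lie in $[-1,1]$, we may assume $\alpha\le\frac12$. The ratio in (1) is an average of $f$, so on every trial

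$$
\big|E_t[f]-E_0[f]\big|\le2\alpha\ \text{ whenever }|f|\le1,\qquad E_t[\ell_y]\ge\tfrac12E_0[\ell_y]>0. \tag{7}
$$

For $y\in\{0,1\}$, the density $\ell_y\,p_0/E_0[\ell_y]$ is $\mathrm{Beta}(a+y,b+\bar y)$, with mean and variance

$$
\mu_y=\frac{a+y}{n+1},\qquad V_y=\frac{(a+y)(b+\bar y)}{(n+1)^2(n+2)}.
$$

Let $t\ge2$ and $x=x_{t-1}$. The function $f=(\gamma-\mu_y)\ell_y$ has $E_0[f]=0$, so the prior term in (1) vanishes, leaving the exact identity

$$
m_y-\mu_y=\frac{E_t[f]}{E_t[\ell_y]}
=\alpha\,\frac{E_{t-1}[(\gamma-\mu_y)\,\ell_y\,\ell_x]}{E_t[\ell_y]\;E_{t-1}[\ell_x]}. \tag{8}
$$

By (7), replacing $E_t$ and $E_{t-1}$ by $E_0$ changes the last fraction by $O(\alpha)$. The fraction then becomes the covariance, under $\mathrm{Beta}(a+y,b+\bar y)$, of $\gamma$ with $\ell_x/E_0[\ell_x]$. The latter function is affine in $\gamma$, with slope $s=n(bx-a\bar x)/(ab)$, that is, $n/a$ if $x=1$ and $-n/b$ if $x=0$. The covariance is therefore $sV_y$, and

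$$
m_y=\mu_y+\alpha sV_y+O(\alpha^2).
$$

Subtracting the case $y=0$ from the case $y=1$ gives

$$
G_t=\frac1{n+1}+\alpha\cdot\frac{n(bx-a\bar x)}{ab}\cdot\frac{b-a}{(n+1)^2(n+2)}+O(\alpha^2),
$$

which is (5), because $n(a-b)=a^2-b^2$.

Finally, $G_t-G=O(\alpha)$ for all $t\ge1$, since $G_1=\mu_1-\mu_0=G$. Replacing $G_t$ by $G$ in (4) thus costs $\alpha(G_t-G)(x_t-P_t)=O(\alpha^2)$, which is (6). $\square$

### 2.2 Accuracy of EXP Over Time

Eq. (6) concerns a single update, but its errors do not accumulate. Subtracting (2) from (4) gives

$$
|P_{t+1}-\hat P_{t+1}|\le(1-G)\,|P_t-\hat P_t|+\alpha\,|G_t-G|.
$$

Since $P_1=\hat P_1$, induction yields $|P_t-\hat P_t|\le(\alpha/G)\sup_{\tau\ge1}|G_\tau-G|$. By Theorem 1, this is $O(\alpha^2)$ for every Beta prior. When $a=b$, the coefficient $c_\alpha$ vanishes and the bound improves to $O(\alpha^3)$.

### 2.3 Extension to $m$-ary Data

Suppose there are $m$ categories and the prior is $\mathrm{Dir}(a_1,\dots,a_m)$. Corollary 1 of [2] concerns prediction of the indicator $x^{(i)}_{t+1}$ of category $i$ from its own history $x^{(i)}_{1:t}$. The $i$th coordinate of the prior is $\mathrm{Beta}(a_i,\sum_{k\ne i}a_k)$, so this coordinate and its indicators form a binary DBM. That corollary is therefore Theorem 1 with $a=a_i$ and $b=\sum_{k\ne i}a_k$.

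## 3 Discussion

Our proof shares one step with that of [2]: expectations under the current belief are replaced by their prior values, at a cost of $O(\alpha)$. The saving comes from where this replacement is made. In [2], it leads to two separate first-order expansions, which must then be divided and simplified (Eqs. 12–14 there, and the calculation following them). Here, it is made once, in (8), and the result is a multiple of a variance. Third moments enter only implicitly, through the standard formula for $V_y$, and the arithmetic behind $c_\alpha$ reduces to $(a+1)b-a(b+1)=b-a$. The bounds (7) also make explicit the uniformity in $t$ and in the data.

The argument explains the form of the coefficient as well. The previous observation tilts the prior with slope $\alpha s$, to first order, and a small tilt moves a mean in proportion to the variance. Both possible posterior means move in the same direction, so their gap changes by only $\alpha s(V_1-V_0)$. For a symmetric prior the two variances agree, which is why a constant learning rate is especially accurate in that case.

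The ingredients have precedents, although the proof does not rely on any of the following as a cited result. Eq. (3) is the familiar fact that the regression slope on a binary variable is a difference of conditional means. Eq. (8) is an instance of the formula for a posterior mean under an $\varepsilon$-contaminated prior, standard in robust Bayesian analysis [3, 4], with $\alpha$ in the role of $\varepsilon$. For change-point models, Liakoni et al. [5] give the corresponding exact split of the posterior into an integrating part and a reset part, and our $\mu_y$ is the mean of their reset part. That the first-order sensitivity of a posterior mean is a covariance is also classical; see [6] and [7, Theorem 1]. The theorem itself is due to [2]. Our contribution is to combine (3) with (8), which removes the moment algebra from its proof.
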